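# Multi-Armed Bandits with Unknown Learning Exponents: Sharp Polylogarithmic Regret for Power-Law Learning Curves

Claude

*Autonomous unpublished manuscript*

Surgical teams, workers, and algorithms improve with practice, and the classical model of this improvement is a power law. A planner who allocates work among such learners rarely knows their exponents. Tang, Li, Scheller-Wolf, and Tayur obtained $O(\log T)$ regret for bandits with learning curves whenever aptitudes have a sufficiently stable estimator. We determine what is achievable for Bernoulli arms with curves $\alpha-\beta s^{-\gamma}$, when all three parameters are unknown and $\gamma\in[0,1]$ has no known positive lower bound. Fix $K$ arms and a small gap $\Delta$ in average reward over the horizon. As the known horizon $T$ grows, the minimax regret is $\Theta(K\Delta^{-2}\log^5T)$. For sums of $k$ power laws, the exponent is $4k+1$. We then consider policies that abandon a clearly best arm with uniformly, polynomially small probability. On every fixed instance with a unique best arm and means bounded away from 0 and 1, such a policy pulls an inferior arm $\Omega(\log^3T)$ times if the arm is flat or has $\gamma\ge1/3$, and $\Omega(\log^{1/(1-2\gamma)}T)$ times otherwise. If the planner knows only that successive doublings of experience have diminishing returns, the latter exponent becomes $1/\gamma$. An upper confidence bound algorithm matches these instance-wise bounds, including their leading constants when the abandonment probability must be at most $T^{-1+o(1)}$.

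*Key words:* multi-armed bandit, endogenous learning curves, power law of practice, regret lower bounds, upper confidence bound algorithms

## 1. Introduction

Assigning a case to a new surgical team both tests and trains it. Early outcomes measure current proficiency, but the allocation decision depends on the proficiency the team would eventually reach. The planner must therefore extrapolate.

Tang, Li, Scheller-Wolf, and Tayur (henceforth TLST) model this problem as a multi-armed bandit in which each arm's mean follows a learning curve. Their Theorem 1 bounds the expected pulls of an inferior arm by $8\log T/(C_a^w\Delta_a^2)+O(1)$. Here $\Delta_a$ is the gap in aptitude, or limiting proficiency, and $C_a^w$ measures the stability of a nearly unbiased aptitude estimator. They consider three levels of knowledge: a curve known up to its aptitude (their Section 4.4), a known form with several unknown parameters (Section 4.6), and an unknown form (Section 4.7). At the last two levels, logarithmic regret is conditional on finding a suitable estimator.

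We ask how far the guarantee extends, over all policies, when the curves are power laws. A power law with a very small exponent looks locally like $c+\sigma\log s$. A slope $\sigma$ of about $\Delta/\log T$ closes a gap $\Delta$ by time $T$. Ruling out this slope takes about $\log^2T$ times as many observations as ruling out a constant shift of $\Delta$. Our results make this effect precise.

- **Bounds that depend only on the gap.** For a fixed small gap and a large horizon, the best such bound has order $\log^5T$. For a sum of $k$ power laws, it has order $\log^{4k+1}T$.
- **Bounds on each instance.** Suppose a policy has worst-case regret $O(T^{1-\kappa})$ for some $\kappa>0$. Then its regret is super-logarithmic on every fixed nondegenerate instance, even one in which no arm learns. Under a weaker requirement, called reliability, we find the optimal order. At the reliability level implied by a polylogarithmic regret bound, we also find the optimal constant.
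- **The value of a parametric form.** For reliable policies, knowing the power-law form, rather than only diminishing returns to doubling, saves at most a constant factor on an arm with $\gamma\ge1/3$. On a non-flat arm with $\gamma<1/3$, it saves a power of $\log T$.

All of these lower bounds use the possibility of arbitrarily slow learning. They limit the reach of TLST's conditional theorem and do not contradict it.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 states the lower bounds, and Section 5 gives the matching algorithm. Section 6 treats sigmoid curves with an unknown rate, and Section 7 concludes. The proofs are in the Electronic Companion.

## 2. Literature Review

Three streams of research bear on our results.

**Learning curves in bandits.** Power laws go back to Wright (1936) in production and are a standard model of human practice (Newell and Rosenbloom 1981). Besides TLST, the closest bandit model is that of Cella et al. (2020). They study power-law losses with a *known* common exponent and evaluate the final selected arm.

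Heidari et al. (2016) showed that a single arm is optimal for nondecreasing curves. Metelli et al. (2022) gave algorithms for noisy concave curves, and Fiandri et al. (2024) proved linear and polynomial worst-case lower bounds for them. Amichay and Mansour (2025) obtained the minimax rate $\tilde\Theta(K^{3/5}T^{4/5})$ for linear curves. To our knowledge, no earlier work determines the gap-dependent or instance-optimal regret when the learning exponent is unknown.

**Instance-dependent lower bounds.** Our change of measure is that of Lai and Robbins (1985), applied to alternatives that vary with the horizon. Super-logarithmic bounds are known in other models. For example, Hira et al. (2026) prove one for rarely switching policies in Markovian bandits with hidden states.

**Estimation and extrapolation.** The construction behind Theorem 1 uses moment matching, as in lower bounds for finite mixtures (Heinrich and Kahn 2018, Wu and Yang 2020). Our algorithm uses the mixture likelihood ratios of Robbins (1970). Its extrapolation bound is an elementary inequality of the kind used in Turán's (1984) power sum method.

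## 3. Problem Formulation and Model Setup

### 3.1. Learning Curves

There are $K\ge2$ arms. The $s$th pull of arm $a$ gives an independent Bernoulli reward with mean $\theta_a(s)$, where $\theta_a:[1,\infty)\to[0,1]$ is nondecreasing. The arm's aptitude is $\alpha_a=\lim_{s\to\infty}\theta_a(s)$.

The planner knows a family $\mathcal F$ containing every curve. We consider sums of $k$ power laws,
$$
\mathcal P_k=\Big\{s\mapsto\alpha-\sum_{i=1}^k\beta_is^{-\gamma_i}:\ \beta_i\ge0,\ \sum_i\beta_i\le\alpha\le1,\ \gamma_i\in[0,1]\Big\},
$$
and the nonparametric family $\mathcal C$ of nondecreasing $[0,1]$-valued curves that are concave in $\log s$. Note that $\mathcal P_k\subset\mathcal C$.

Policies may randomize and, unless called anytime, may depend on $T$. We write $L=\log T$. All limits are taken as $T\to\infty$ with $K$ fixed.

### 3.2. Regret

Let $\bar\theta(n)=n^{-1}\sum_{s\le n}\theta(s)$, and let $a_T$ maximize $\bar\theta_a(T)$. Define the horizon gaps $\Delta_a(T)=\bar\theta_{a_T}(T)-\bar\theta_a(T)$. An instance is *$\Delta$-separated at $T$* if $\Delta_a(T)\ge\Delta$ for every $a\ne a_T$.

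Since $\bar\theta_a$ is nondecreasing, the optimal full-information policy always pulls $a_T$. With $N_a$ denoting the pulls of arm $a$ by time $T$, the expected regret is
$$
R_T=\mathbb E\sum_a\sum_{s\le N_a}\big(\bar\theta_{a_T}(T)-\theta_a(s)\big).\tag{1}
$$
Monotonicity gives
$$
\sum_a\Delta_a(T)\,\mathbb EN_a\le R_T\le\sum_{a\ne a_T}\mathbb E\sum_{s\le N_a}\big(\alpha_{a_T}-\theta_a(s)\big).\tag{2}
$$
The left inequality also appears in Fiandri et al. (2024).

### 3.3. Reliability

Instance-wise lower bounds require a restriction on policies. Pointwise consistency is weak here, because it allows a policy to take arbitrarily long to notice a slow learner. We use a uniform requirement.

**Definition 1 (Reliability).** For $\kappa\in(0,1]$, a policy is *$\kappa$-reliable on $\mathcal F$* if, for every $\Delta>0$,
$$
\sup\ \mathbb P(N_{a_T}\le T/2)\le T^{-\kappa+o(1)}.
$$
The supremum is over instances from $\mathcal F$ that are $\Delta$-separated at $T$.

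By (2), worst-case regret $O(T^{1-\kappa})$ implies $\kappa$-reliability. A polylogarithmic regret bound that depends on the instance only through its separation implies 1-reliability.

## 4. Regret Lower Bounds

### 4.1. Bounds That Depend Only on the Gap

**Theorem 1.** *For every $k\ge1$ there are $c_k,\delta_k>0$ with the following property. Fix $K\ge2$ and $0<\Delta\le\delta_k$. For all sufficiently large $T$, every policy has*
$$
R_T\ge c_k\,\frac{K\log^{4k+1}T}{\Delta^2}
$$
*on some instance from $\mathcal P_k$ that is $\Delta$-separated at $T$. In this instance, $a_T$ also exceeds every other arm in aptitude by at least $\Delta$.*

Thus no choice of estimator gives a bound of TLST's form uniformly over $\mathcal P_1$ with $C_a^w$ a positive constant. The proof uses two curves that agree to order $2k-1$ in $\log s$ at the end of exploration but are separated at the horizon.

### 4.2. Bounds on Every Instance

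Call an instance *regular* if $\theta_a(s)=\alpha_a-\beta_as^{-\gamma_a}$ with $0\le\beta_a<\alpha_a<1$ and $0<\gamma_a\le1$, and a unique arm $a^*$ has the highest aptitude $\alpha^*$. For a flat arm ($\beta_a=0$), we set $\gamma_a=1$. Let $\Delta_a=\alpha^*-\alpha_a$.

Fix $\mathcal F\in\{\mathcal P_1,\mathcal C\}$ and an arm $a\ne a^*$ with parameters $(\alpha,\beta,\gamma)$. Put $v=\alpha(1-\alpha)$. For $\mu\in(\alpha,1)$, define
$$
b(\mu)=\begin{cases}(1-\alpha)\log\dfrac{1-\alpha}{1-\mu},&\mathcal F=\mathcal P_1,\\[2mm] \mu-\alpha,&\mathcal F=\mathcal C.\end{cases}
$$
Asymptotically, $b(\mu)/L$ is the least initial slope in $\log s$ with which a curve can climb from $\alpha$ to $\mu$ by time $T$. Let $b=b(\alpha^*)$ and, for $\gamma\le1/3$, let
$$
r_\gamma=\frac{\gamma^4}{(1-2\gamma)(1-\gamma)^4}.
$$

**Table 1.** The required number of pulls $n_a(\kappa,T)$.

| Exponent of arm $a$ | $\mathcal F=\mathcal P_1$ | $\mathcal F=\mathcal C$ |
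|---|---|---|
| $\gamma>1/3$ | $2\kappa v\,L^3/b^2$ | $2\kappa v\,L^3/\Delta_a^2$ |
| $\gamma=1/3$ | $x_\kappa L^3$ | $x_\kappa L^3$ |
| $\gamma<1/3$ | $\big(2\kappa vL/(r_\gamma\beta^2)\big)^{1/(1-2\gamma)}$ | $(\beta\gamma L/\Delta_a)^{1/\gamma}$ |

The constant $x_\kappa$ depends on the family. It is the unique positive root of $x\,\psi(\beta x^{-1/3},b)=2\kappa v$, where $\psi$ is defined in (EC.3). For $\mathcal P_1$, this equation reads
$$
x\big(b-\tfrac34\beta x^{-1/3}\big)_+^2+\tfrac3{16}\beta^2x^{1/3}=2\kappa v.
$$

**Theorem 2.** *Let a policy be $\kappa$-reliable on $\mathcal F\in\{\mathcal P_1,\mathcal C\}$. On every regular instance, for every $a\ne a^*$ and $\varepsilon\in(0,1)$,*
$$
\mathbb P\big(N_a>(1-\varepsilon)\,n_a(\kappa,T)\big)\to1.
$$
*Consequently, $R_T\ge(1-o(1))\sum_{a\ne a^*}\Delta_a\,n_a(\kappa,T)$.*

Every entry of Table 1 grows faster than $\log T$. Hence a policy with $O(\log T)$ regret on even one regular instance cannot have worst-case regret $O(T^{1-\kappa})$ on $\mathcal P_1$ for any $\kappa>0$.

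The threshold $1/3$ compares the arm's remaining improvement $n^{-\gamma}$ at $n\asymp L^3$ with the slope $1/L$. For $\gamma<1/3$, the improvement is visible. A planner who knows the form can then use the curvature to dismiss the arm early. A planner who does not must wait for the slope itself to fall.

## 5. The E-UCB Algorithm and Regret Bounds

Let $p_\phi$ be the likelihood of an arm's rewards $X_1,\dots,X_n$ under a curve $\phi$. Let $q$ be the average of $p_\phi$ over the parameter set of $\mathcal P_1$, under the uniform distribution. Call $\phi$ *plausible at level $\tau$* if
$$
q\le\tau p_\phi
\quad\text{and}\quad
\Big|\sum_{s\in I}(X_s-\phi(s))\Big|\le\sqrt{2|I|\log\tau}\ \text{ for all intervals }I\subseteq\{1,\dots,n\}.\tag{3}
$$

**Algorithm 1: Extrapolating UCB (E-UCB) for the family $\mathcal F$**

1. Pull each arm once.
2. In each later round $t$, set $\tau=t$ (anytime version) or $\tau=T$ (horizon version).
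3. Give each arm the index $\sup\{\phi(\tau):\phi\in\mathcal F\text{ is plausible for it at level }\tau\}$, with $\sup\emptyset=0$.
4. Pull an arm with the largest index.

**Theorem 3.**

*(a) On $\mathcal F=\mathcal P_k$, the horizon version has $R_T\le C_kK\Delta^{-2}\log^{4k+1}T$ on every instance that is $\Delta$-separated at $T$, provided $\log T\ge6/\Delta$. The constant $C_k$ depends only on $k$.*

*(b) For $\mathcal F\in\{\mathcal P_1,\mathcal C\}$, both versions are 1-reliable on $\mathcal F$. On every regular instance, they satisfy*
$$
\mathbb EN_a\sim n_a(1,T)\quad(a\ne a^*),\qquad R_T\sim\sum_{a\ne a^*}\Delta_a\,n_a(1,T).
$$

Theorem 1 is therefore tight up to constants. Theorem 2 is tight in order for every $\kappa$, and in its leading constant for $\kappa=1$. On $\mathcal P_1$, the horizon version attains both bounds at once without knowing $\Delta$.

**Example 1 (Three levels of knowledge).** Consider an inferior arm with $\gamma=1/4$ in a regular instance. If only the aptitudes are unknown, TLST's moment estimator gives $O(\log T)$ pulls. If only the power-law form is known, the optimal order for reliable policies is $\log^2T$. If only concavity in $\log s$ is known, it is $\log^4T$.

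## 6. Extension: Sigmoid Curves with an Unknown Rate

TLST's transplant study uses sigmoids with a known rate. An unknown rate produces a more severe trade-off than an unknown exponent. Let
$$
\mathcal S=\big\{s\mapsto\alpha/(1+e^{\omega-\nu s}):\ \alpha\in[0.3,1],\ |\omega|\le14,\ \nu\in(0,1]\big\}.
$$

**Proposition 1.** *Suppose a policy has regret $o(T^{2/3})$ on one instance from $\mathcal S$ with a unique highest aptitude $\alpha^*\le0.95$. Then there are $c,\Delta>0$ such that, for all large $T$, its regret is at least $cT$ on some instance from $\mathcal S$ that is $\Delta$-separated at $T$.*

We do not prove a matching upper bound for this family.

## 7. Concluding Remarks

Knowing a smooth three-parameter form for the learning curves does not ensure uniformly logarithmic regret. For power laws, extrapolation costs a factor $\log^4T$ in the worst case with a fixed gap. On a fixed regular instance, it costs reliable policies a factor of up to $\log^2T$.

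Our results are asymptotic, and we make no claim about the computational cost of E-UCB. Finite-horizon refinements and the effect of fairness constraints remain open.

## References

Amichay O, Mansour Y (2025) Rising rested MAB with linear drift. arXiv:2501.04403.

Cella L, Gentile C, Pontil M (2020) Online model selection: A rested bandit formulation. arXiv:2012.03522.

Fiandri M, Metelli AM, Trovò F (2024) Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446.

Heidari H, Kearns M, Roth A (2016) Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 1562–1570.

Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46(6A).

Hira T, Boone V, Ayesta U, Verloop IM (2026) Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.

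Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Metelli AM, Trovò F, Pirola M, Restelli M (2022) Stochastic rising bandits. *ICML*. arXiv:2212.03798.

Newell A, Rosenbloom PS (1981) Mechanisms of skill acquisition and the law of practice. *Cognitive Skills and Their Acquisition* (Erlbaum).

Pólya G, Szegő G (1976) *Problems and Theorems in Analysis II* (Springer).

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5):1397–1409.

Tang Y, Li A, Scheller-Wolf A, Tayur S. Multi-armed bandits with endogenous learning curves: Applications to split liver transplantation and personalized marketing. Working paper, Carnegie Mellon University.

Turán P (1984) *On a New Method of Analysis and Its Applications* (Wiley).

Wright TP (1936) Factors affecting the cost of airplanes. *Journal of the Aeronautical Sciences* 3(4):122–128.

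Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48(4).

# Electronic Companion

## EC.1. Preliminaries

For $\phi\in\mathcal C$, the slope in $\log s$ of the chord from $s$ to $T$ is at most that of the chord from 1 to $T$, which is at most $1/L$. Also, $\sum_{s\le n}\log(n/s)\le n$. Thus, for $1\le s,n\le T$,
$$
\phi(T)-\phi(s)\le\frac{\log(T/s)}L,\qquad \phi(T)-\bar\phi(n)\le\frac{1+\log(T/n)}L.\tag{EC.1}
$$

Let $\mathrm{kl}$ denote Bernoulli relative entropy.

**Lemma EC.1 (Change of measure).** *Let $\mathbb P'$ be the law obtained by replacing $\theta_a$ with $\phi$. Suppose both curves lie in $[\eta,1-\eta]$ on $[1,n]$, and let $D=\sum_{s\le n}\mathrm{kl}(\theta_a(s),\phi(s))$. For every $x>0$,*
$$
\mathbb P(N_a\le n)\le e^{D+x}\,\mathbb P'(N_a\le n)+\frac D{2\eta^2x^2}.
$$

*Proof.* The event $\{N_a\le n\}$ is determined by the first $n$ rewards of arm $a$, the other arms' rewards, and the policy's random seed. The log-likelihood ratio $\Lambda$ of these data has mean $D$ under $\mathbb P$. The logit function is $(2/\eta)$-Lipschitz on $[\eta,1-\eta]$, so Pinsker's inequality gives
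$$
\operatorname{Var}\Lambda\le\eta^{-2}\sum_{s\le n}(\theta_a(s)-\phi(s))^2\le D/(2\eta^2).
$$
Change measure on $\{\Lambda\le D+x\}$, and apply Chebyshev's inequality to its complement. ∎

## EC.2. Proof of Theorem 1

Constants in this section depend only on $k$. We use a consequence of Rolle's theorem (Pólya and Szegő 1976, Part V). For distinct real $\lambda_i$ and polynomials $Q_i$ of degree less than $m_i$, not all zero, the function $\sum_iQ_i(y)e^{-\lambda_iy}$ has at most $\sum_im_i-1$ real zeros, counted with multiplicity.

**Step 1: Matching derivatives.** Consider functions $F(y)=c_0-\sum_{i=1}^kc_ie^{-\lambda_iy}$ with parameters near those of
$$
F_0(y)=\frac34-\frac1{8k}\sum_{i=1}^ke^{-iy/k}.
$$
The derivative of $F$ in a nonzero parameter direction has the form
$$
d_0+\sum_i(d_i+d_i'y)e^{-\lambda_iy},
$$
with coefficients not all zero. It has at most $2k$ zeros. Hence the map from the $2k+1$ parameters to $(F(0),F'(0),\dots,F^{(2k)}(0))$ has an invertible Jacobian.

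The inverse function theorem gives a smooth family $F_w$, for small $w$, with
$$
F_w^{(j)}(0)=F_0^{(j)}(0)\quad(j<2k),\qquad F_w^{(2k)}(0)=F_0^{(2k)}(0)+w.
$$
The function $H=\partial_wF_w|_{w=0}$ has a zero of order $2k$ at the origin, with $H^{(2k)}(0)=1$. It has no other zero, so it is positive on $(0,\infty)$. Its constant term $H(\infty)$ is nonzero, since otherwise it could have only $2k-1$ zeros. Thus $H(1)>0$ and $H(\infty)>0$.

By continuity and Taylor's theorem, there are $c,C,w_0>0$ such that, for $0\le w\le w'\le w_0$,
$$
\begin{aligned}
F_{w'}(y)-F_w(y)&\ge c(w'-w)&&\text{for }y\in\{1,\infty\},\\
|F_w(y)-F_0(y)|&\le Cw\,y^{2k}&&\text{for }y\in[-1,0].
\end{aligned}\tag{EC.2}
$$
After decreasing $w_0$, all parameters are positive and $F_w\in[1/5,4/5]$ on $[-1,\infty)$.

**Step 2: The instances.** Take $\delta_k=cw_0/4$, $w=2\Delta/c$, and $n=\lfloor c'L^{4k+1}/\Delta^2\rfloor$, with $c'$ chosen below. Define
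$$
\phi_j(s)=F_{jw}\big(\log(s/n)/L\big),\qquad j=0,1,2.
$$
For large $T$, these curves belong to $\mathcal P_k$. By (EC.1), $\bar\phi_j(T)\to F_{jw}(1)$.

In the base instance, arm 1 follows $\phi_1$ and all other arms follow $\phi_0$. In alternative $a\ne1$, arm $a$ is changed to $\phi_2$. By (EC.2), these instances have the required horizon and aptitude gaps for large $T$.

Since $\sum_{s\le n}\log^{4k}(n/s)\le(4k)!\,n$, choosing $c'$ small gives
$$
\sum_{s\le n}\mathrm{kl}(\phi_0(s),\phi_2(s))\le C'\Delta^2nL^{-4k}\le L/2.
$$

**Step 3: The regret.** We may assume the regret is at most $T^{1/8}$ in each alternative, since otherwise the claim holds for large $T$. By (2), alternative $a$ satisfies $\mathbb P'(N_a\le n)\le2T^{-7/8}/\Delta$. Lemma EC.1 with $x=L/4$ then gives $\mathbb P(N_a>n)\ge1/2$ in the base instance, for large $T$.

In that instance, $G(m)=\sum_{s\le m}(\bar\phi_1(T)-\phi_0(s))$ is concave in $m$. It satisfies $G(T)\ge\Delta T$ and $G(n)\ge n(F_0(1)-F_0(0))$. For large $T$, therefore, $G(m)\ge n(F_0(1)-F_0(0))$ throughout $[n,T]$. Every inner sum in (1) is nonnegative, so
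$$
R_T\ge\tfrac12(K-1)\,n\,\big(F_0(1)-F_0(0)\big).\qquad∎
$$

## EC.3. Proof of Theorem 2

Fix an inferior arm with curve $\theta(s)=\alpha-\beta s^{-\gamma}$. Constants may now depend on the instance.

### EC.3.1. A Limiting Least-Squares Problem

Let $\mathcal G\subset L^2(0,1)$ be the cone of nondecreasing functions $h(u)$ that are affine in $\log u$ if $\mathcal F=\mathcal P_1$, or concave in $\log u$ if $\mathcal F=\mathcal C$. For $A,B\ge0$, with $A=0$ when $\gamma>1/3$, define
$$
\psi(A,B)=\inf_{h\in\mathcal G}\int_0^1\big(h(u)+Au^{-\gamma}+B\log u\big)^2\,du.\tag{EC.3}
$$
As a squared distance to a cone, $\psi$ is continuous and homogeneous of degree two.

Let $U$ be uniform on $(0,1)$. We have $\operatorname{Var}\log U=1$, and two nondecreasing functions of $U$ have nonnegative covariance. Hence $\psi(0,B)=B^2$, attained at $h\equiv B$. When $\gamma\le1/3$, we need two further facts.

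- For $\mathcal P_1$, direct integration gives $\operatorname{Cov}(U^{-\gamma},\log U)=-\gamma/(1-\gamma)^2$ and $\operatorname{Var}U^{-\gamma}=r_\gamma+\gamma^2/(1-\gamma)^4$. Therefore
$$
\psi(A,B)=\Big(B-\frac{\gamma A}{(1-\gamma)^2}\Big)_+^2+r_\gamma A^2.
$$
- For $\mathcal C$, the function $\psi$ is nonincreasing in $A$, because $-u^{-\gamma}\in\mathcal G$. It vanishes exactly when $B\le\gamma A$. Indeed, $-Au^{-\gamma}-B\log u$ then belongs to $\mathcal G$, and otherwise it is strictly decreasing near $u=1$.

Define
$$
\rho_n=\beta n^{-\gamma}+\frac1L,\qquad
W_\mu(n)=\begin{cases}n\,\psi(\beta n^{-\gamma},b(\mu)/L),&\gamma\le1/3,\\ n\,b(\mu)^2/L^2,&\gamma>1/3.\end{cases}
$$
By the facts above, $W_\mu$ is nondecreasing in $n$ and strictly increasing where positive. For $\gamma=1/3$, the same holds for $x\psi(\beta x^{-1/3},b)$, which ranges continuously from 0 to $\infty$. Thus $x_\kappa$ is well defined.

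Call the case $\mathcal F=\mathcal C$, $\gamma<1/3$ *exceptional*. In all other cases, if $n\sim y\,n_a(\kappa,T)$ for a fixed $y>0$, then $n\rho_n^2/L$ has a finite positive limit, $\beta n^{-\gamma}/\rho_n$ converges, and
$$
\frac{W_\mu(n)}{2\kappa vL}\to\chi(y,\mu):=
\begin{cases}
y\,b(\mu)^2/b^2,&\gamma>1/3,\\
yx_\kappa\,\psi\big(\beta(yx_\kappa)^{-1/3},b(\mu)\big)/(2\kappa v),&\gamma=1/3,\\
y^{1-2\gamma},&\gamma<1/3.
\end{cases}\tag{EC.4}
$$
This limit is continuous in $\mu$. At $\mu=\alpha^*$, it is below 1 for $y<1$ and above 1 for $y>1$.

### EC.3.2. Constructing a Confusing Curve

**Lemma EC.2.** *Let $n=\lfloor(1-\varepsilon)n_a(\kappa,T)\rfloor$. There are $\delta>0$ and curves $\phi_T\in\mathcal F$, uniformly bounded away from 0 and 1 on $[1,n]$, such that $\liminf\phi_T(T)>\alpha^*$ and, for large $T$,*
$$
\sum_{s\le n}\mathrm{kl}(\theta(s),\phi_T(s))\le(1-\delta)\kappa L.
$$

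*Proof.* Note that $\log n=O(\log L)$. In the exceptional case, let $\phi_T=\theta$ on $[1,n]$, and continue along the tangent:
$$
\phi_T(s)=\min\{1,\ \theta(n)+\beta\gamma n^{-\gamma}\log(s/n)\},\qquad s>n.
$$
The divergence is zero, and $\phi_T(T)\to\min\{1,\alpha+\Delta_a(1-\varepsilon)^{-\gamma}\}>\alpha^*$.

In the other cases, choose $\mu\in(\alpha^*,1)$ with $\chi(1-\varepsilon,\mu)<1$. Let
$$
A=\lim\beta n^{-\gamma}/\rho_n,\qquad B=\lim b(\mu)/(L\rho_n).
$$
Choose $h\in\mathcal G$ nearly attaining $\psi(A,B)$. We may take $h$ Lipschitz in $\log u$, since replacing it by a tangent on $(0,u_0)$ changes it negligibly in $L^2$ as $u_0\to0$. On $[1,n]$, define
$$
f_T(s)=\alpha+\rho_nh(s/n)+\frac{b(\mu)}L\log(s/n).
$$
Then $f_T-\alpha=O(\rho_n\log n)=o(1)$ uniformly.

For $\mathcal C$, let $\phi_T=f_T$ on $[1,n]$. Continue it with slope $b(\mu)/L$ in $\log s$, capped at 1. This curve belongs to $\mathcal C$, and $\phi_T(T)\to\mu$.

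For $\mathcal P_1$, write $f_T(s)=c+\sigma\log(s/n)$, where $c\to\alpha$ and $b(\mu)/L\le\sigma=O(\rho_n)$. Set
$$
\phi_T(s)=1-(1-c)(s/n)^{-\sigma/(1-c)}.
$$
On $[1,n]$, this differs from $f_T$ by $O(\rho_n^2\log^2n)=o(\rho_n)$. It therefore belongs to $\mathcal P_1$ for large $T$. Moreover,
$$
\liminf\phi_T(T)\ge1-(1-\alpha)e^{-b(\mu)/(1-\alpha)}=\mu.
$$

For both families, $(\phi_T(\lceil nu\rceil)-\alpha)/\rho_n\to h(u)+B\log u$ in $L^2$, by dominated convergence. Also, $(\alpha-\theta(\lceil nu\rceil))/\rho_n\to Au^{-\gamma}$ in $L^2$. For $\gamma\le1/3$, this is again dominated convergence. For $\gamma>1/3$, it follows from $n\asymp L^3$ and $\sum_{s\le n}s^{-2\gamma}=o(L)$.

Finally, $\mathrm{kl}(x,x')\sim(x-x')^2/(2v)$ as $x,x'\to\alpha$, and any fixed number of initial terms contributes $O(1)$. Hence the limit superior of the divergence divided by $\kappa L$ is at most $\chi(1-\varepsilon,\mu)$ plus an error made arbitrarily small by the choice of $h$. ∎

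*Proof of Theorem 2.* Replace $\theta_a$ by $\phi_T$. By (EC.1), there is a fixed $\Delta>0$ such that, for large $T$, the new instance is $\Delta$-separated with best arm $a$. Reliability gives $\mathbb P'(N_a\le n)\le T^{-\kappa+o(1)}$. Lemma EC.1 with $x=\delta\kappa L/2$ gives $\mathbb P(N_a\le n)\to0$. The regret bound follows from (2), because $\Delta_a(T)\to\Delta_a$. ∎

## EC.4. Proof of Theorem 3

Under an arm's true curve $\theta$, the ratio $q/p_\theta$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $\tau$ with probability at most $1/\tau$. By Hoeffding's inequality, the second condition in (3) fails for some $n<\tau$ with probability at most $\tau^{-2}$. Thus, for every integer $\tau_0\ge2$,
$$
\mathbb P\big(\theta\text{ is implausible at some integer level }\tau\ge\tau_0\text{ with }n<\tau\big)\le3/\tau_0.\tag{EC.5}
$$

### EC.4.1. The Gap-Dependent Bound

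Let $d=2k+1$. Suppose $h_j=\sum_{i=1}^dc_iz_i^j$ with $z_i\in(0,1]$. We claim that, for $J\ge1$,
$$
|h_J|\le d\,(2J)^{d-1}\max_{0\le j<d}|h_j|.\tag{EC.6}
$$
By merging terms and adding zero coefficients, assume the $z_i$ are distinct. Interpolate $z^J$ at these nodes in Newton form. The divided difference of order $i$ has absolute value at most $\binom Ji$. The corresponding basis polynomial has coefficients of total absolute value at most $2^i$. Substituting each $z_i$, multiplying by $c_i$, and summing proves (EC.6).

By (EC.5), with probability at least $1-3K/T$, all true curves remain plausible at level $T$. Work on this event. Suppose arm $a\ne a_T$ has at least $2^dm$ pulls and $\phi\in\mathcal P_k$ is plausible for it.

Let $h_j$ be the integral average of $\phi-\theta_a$ over $[2^jm,2^{j+1}m]$. It has the form above, with nodes $1$ and $2^{-\gamma}$ for the exponents $\gamma$ of the two curves. For each curve, the integral and discrete averages on such a block differ by at most $1/m$. Thus (3) gives
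$$
\max_{j<d}|h_j|\le2\sqrt{2L/m}+2/m\le5\sqrt{L/m}.
$$

Take the largest $J$ with $2^{J+1}m\le T$. Then $1\le J\le2L$, and block $J$ lies in $[T/4,T]$. By (EC.1) and (EC.6),
$$
\phi(T)\le\bar\theta_a(T)+\frac3L+5d\,(4L)^{2k}\sqrt{L/m}.
$$
Choose $m=\lceil CL^{4k+1}/\Delta^2\rceil$, with $C$ depending only on $k$, so that the last term is at most $\Delta/4$. The index of arm $a$ is then below $\bar\theta_{a_T}(T)$, while that of $a_T$ is at least $\bar\theta_{a_T}(T)$. Hence $N_a\le2^dm$, and (2) gives $R_T\le K2^dm+3K$. This proves part (a).

### EC.4.2. Reliability

Consider either version on a $\Delta$-separated instance. By (EC.5), with probability $1-O(K/T)$, all true curves are plausible in all rounds $t\ge T/4$. In those rounds, (EC.1) shows that the index of $a_T$ is at least $\bar\theta_{a_T}(T)-2/L$.

By (3) and (EC.1), an inferior arm with $n\ge T/(4K)$ pulls has index at most
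$$
\bar\theta_a(T)+2\sqrt{2L/n}+\frac{1+\log(4K)}L.
$$
This is smaller once $T$ exceeds a threshold depending only on $K$ and $\Delta$. The inferior arms then receive at most $T/4+(K-1)\lceil T/(4K)\rceil<T/2$ pulls in total, for large $T$. Both versions are therefore 1-reliable.

### EC.4.3. Separation from Every Confusing Curve

Return to the notation of Section EC.3, with $\kappa=1$. Fix $\varepsilon>0$ and let $n_0=\lceil(1+\varepsilon)n_a(1,T)\rceil$. For $z\in(0,1)$, define
$$
d_z(x,y)=\frac{1-x^{1-z}y^z-(1-x)^{1-z}(1-y)^z}z,\qquad S_n(\phi)=\sum_{s\le n}d_z(\theta(s),\phi(s)).
$$
Both $d_z$ and $\partial_yd_z$ vanish at $y=x$, and
$$
\partial_y^2d_z=(1-z)\big[x^{1-z}y^{z-2}+(1-x)^{1-z}(1-y)^{z-2}\big].
$$
Consequently,
$$
d_z(x,y)\ge\frac{1-z}2(x-y)^2,\qquad d_z(x,y)\sim\frac{1-z}{2v}(x-y)^2\ \text{ as }x,y\to\alpha.\tag{EC.7}
$$

**Lemma EC.3.** *There are $\mu\in(\alpha,\alpha^*)$, $z\in(0,1)$, and $\delta>0$ such that, for large $T$, all $n\in[n_0,T]$, and all $\phi\in\mathcal F$ with $\phi(T)\ge\mu$,*
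$$
S_n(\phi)\ge\max\{(1+\delta)L,\ \delta n\rho_n^2\}.
$$

*Proof.* **Step 1: The limiting problem.** For $\mu$ close enough to $\alpha^*$, there is $\delta_0>0$ such that, for large $T$ and all $n\ge n_0$,
$$
W_\mu(n)\ge2v(1+\delta_0)L\quad\text{and}\quad W_\mu(n)\ge\delta_0n\rho_n^2.\tag{EC.8}
$$
We check the second inequality by cases.

- If $\gamma>1/3$, then $L\rho_n\to1$ uniformly over $n\ge n_0$.
- If $\gamma\le1/3$ and $\mathcal F=\mathcal P_1$, then $\psi$ vanishes only at the origin, and homogeneity applies.
- If $\gamma\le1/3$ and $\mathcal F=\mathcal C$, the ratio $b(\mu)n^\gamma/(\beta\gamma L)$ increases in $n$ and has a limit above 1 at $n_0$. This follows from Table 1 when $\gamma<1/3$, and from $\chi(1+\varepsilon,\mu)>0$ when $\gamma=1/3$. The arguments of $\psi$ thus lie in a closed cone on which it vanishes only at the origin.

Outside the exceptional case, the first inequality follows from (EC.4) and monotonicity. In the exceptional case, it follows from the second, because $n_0/L^3\to\infty$.

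**Step 2: Passing to the limit.** We show that, for fixed $z$ and uniformly in the stated $n$ and $\phi$,
$$
S_n(\phi)\ge\frac{1-z}{2v}W_\mu(n)-o(n\rho_n^2).\tag{EC.9}
$$
Together with (EC.8) and a small choice of $z$, this proves the lemma.

It suffices to verify (EC.9) along a subsequence of any sequence of triples $(T,n,\phi)$ with $T\to\infty$. Pass to a subsequence on which $\beta n^{-\gamma}/\rho_n\to A$ and $b(\mu)/(L\rho_n)\to B$. Then $A=0$ if $\gamma>1/3$, and $W_\mu(n)/(n\rho_n^2)\to\psi(A,B)$.

By Helly's selection theorem, we may also assume that the monotone functions $(\phi(\lceil nu\rceil)-\alpha)/\rho_n$ converge pointwise on $(0,1)$ to a function $g$ with values in $[-\infty,\infty]$. Since $\rho_n\to0$, Fatou's lemma and (EC.7) give
$$
\liminf\frac{S_n(\phi)}{n\rho_n^2}\ge\frac{1-z}{2v}\int_0^1\big(g(u)+Au^{-\gamma}\big)^2\,du.
$$
We may assume the integral is finite. Then $g$ is square-integrable and, being monotone, finite everywhere. In particular, $\phi(\lceil nu\rceil)\to\alpha$ for each $u$. The limit $g$ is also concave in $\log u$. It remains to show that $g-B\log u\in\mathcal G$.

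Fix $0<u<u'<1$. Let $s=\lceil nu\rceil$ and $s'=\lceil nu'\rceil$, and let $\sigma$ be the right derivative of $\phi$ with respect to log-experience at $s'$. For $\mathcal C$, concavity gives $\mu\le\phi(s')+\sigma L$. For $\mathcal P_1$, with $w=\phi(\infty)-\phi(s')$,
$$
\mu\le\phi(s')+w\big(1-e^{-\sigma L/w}\big).
$$
The last term increases in $w$, and $w\le1-\phi(s')$. In both cases, $\liminf\sigma L\ge b(\mu)$. Concavity now yields $g(u')-g(u)\ge B\log(u'/u)$, so $g-B\log u$ is nondecreasing.

For $\mathcal P_1$, we must also show that $g$ is affine in $\log u$. Let $\gamma'$ be the exponent of $\phi$. The quantity $w\ge\mu-\phi(s')$ is bounded away from zero, while
$$
\phi(s')-\phi(s)=w\big((s'/s)^{\gamma'}-1\big)\to0.
$$
Hence $\gamma'\to0$. The ratio of the largest to the smallest slope in log-experience on $[s,s']$ is $(s'/s)^{\gamma'}\to1$, so $g$ is affine. ∎

### EC.4.4. The Leading Constant

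Let $V_n=\sum_{s\le n}(\alpha-\theta(s))^2$.

**Lemma EC.4.** *Fix $z\in(0,1)$. There is a constant $C$ such that, for each large $n$, with probability at least $1-n^{-2}$, every nondecreasing $[0,1]$-valued curve $\phi$ satisfies*
$$
\log(q/p_\phi)\ge S_n(\phi)-C\big(1+\sqrt{S_n(\phi)}+\sqrt{V_n}\big)\log n.
$$

*Proof.* The curve $\theta$ is bounded away from 0 and 1. Parameters within $n^{-2}$ of its own have prior mass at least $cn^{-6}$, and they change each of the first $n$ means by $O(n^{-2}\log n)$. Hence $\log(q/p_\theta)\ge-C\log n$.

Define
$$
\zeta_s=\frac{X_s-\theta(s)}{\theta(s)^z},\qquad \zeta_s'=\frac{X_s-\theta(s)}{(1-\theta(s))^z}.
$$
Applying $\log x\le(x^z-1)/z$ to each factor of $p_\phi/p_\theta$ gives
$$
\log\frac{p_\theta}{p_\phi}\ge S_n(\phi)-\frac1z\sum_{s\le n}\zeta_s\big[\phi(s)^z-\theta(s)^z\big]+\frac1z\sum_{s\le n}\zeta_s'\big[(1-\phi(s))^z-(1-\theta(s))^z\big].
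$$
By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$, the sums of $\zeta_s$ and of $\zeta_s'$ over every interval $I\subseteq\{1,\dots,n\}$ are at most $C\sqrt{|I|\log n}$ in absolute value. Work on this event.

For a nonnegative nonincreasing sequence $h_1,\dots,h_m$ placed on any interval, summation by parts and the Cauchy–Schwarz inequality give
$$
\Big|\sum\zeta h\Big|\le C\sqrt{\log n}\sum_{i\le m}h_i\big(\sqrt i-\sqrt{i-1}\big)\le C'\|h\|_2\log n.
$$
The same argument applies after reversing the interval, and to $\zeta'$. Splitting at a sign change extends the bound to all monotone sequences.

Now write $\phi^z-\theta^z=(\phi^z-\alpha^z)-(\theta^z-\alpha^z)$, a difference of monotone sequences. We have $|x^z-\alpha^z|\le\alpha^{z-1}|x-\alpha|$ for $x\ge0$. By (EC.7), both sequences therefore have norm $O(\sqrt{S_n(\phi)}+\sqrt{V_n})$. The sum involving $\zeta'$ is treated identically. ∎

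We now finish part (b). Take $\mu,z,\delta$ from Lemma EC.3. For $n\ge n_0$, we have $n\rho_n^2\ge cn^{1/3}$. This is immediate if $\gamma\le1/3$, and follows from $n_0\asymp L^3$ otherwise. Also, $V_n=O(n\rho_n^2+\log n)$.

The error in Lemma EC.4 is thus $o(S_n(\phi))$, uniformly over $n\in[n_0,T]$ and $\phi\in\mathcal F$ with $\phi(T)\ge\mu$. For large $T$, with probability at least $1-n^{-2}$, every such curve has $\log(q/p_\phi)>L$. On that event, the index of arm $a$ after $n$ pulls is at most $\mu$ at every level $\tau\le T$.

For all large $\tau$, we have $\theta_{a^*}(\tau)>\mu$. By (EC.5), the expected number of rounds in which $a^*$ has index at most $\mu$ is $O(L)$, in either version. In any other round after initialization, arm $a$ can be pulled only if its index exceeds $\mu$. Hence
$$
\mathbb EN_a\le n_0+\sum_{n\ge n_0}n^{-2}+O(L)=(1+\varepsilon+o(1))\,n_a(1,T).
$$
Since $\varepsilon$ is arbitrary, Theorem 2 gives $\mathbb EN_a\sim n_a(1,T)$. The regret formula follows from (2), because $a_T=a^*$ for large $T$ and $\theta_a(s)\to\alpha_a$. ∎

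## EC.5. Proof of Proposition 1

Fix an inferior arm $a$ and let $n=\lfloor T^{2/3}\rfloor$. By (2) and Markov's inequality, $\mathbb P(N_a\le n)\to1$.

Let $h(y)=1/(1+e^{\omega'-My})$. Choose $\omega'$ so that $h(0)=\alpha_a$, which gives $|\omega'|\le3$. Choose $M$ so large that $\Delta:=\int_0^1h-\alpha^*>0$. For $T\ge M$, the curve $\phi(s)=h(s/T)$ belongs to $\mathcal S$. Replacing $\theta_a$ by $\phi$ gives a $\Delta$-separated instance with best arm $a$.

Both curves are uniformly bounded away from 0 and 1 on $[1,n]$. Moreover, $\sum_s(\alpha_a-\theta_a(s))^2<\infty$ and $|\phi(s)-\alpha_a|\le Ms/T$. Their divergence over $n$ pulls is therefore $O(1+n^3/T^2)=O(1)$.

Lemma EC.1, with a sufficiently large constant $x$, shows that $\mathbb P'(N_a\le n)$ is bounded away from zero for large $T$. By (2), the regret on the modified instance is at least $\Delta(T-n)\,\mathbb P'(N_a\le n)=\Omega(T)$. ∎
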